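# Timeliness Through Dropped Calls: Constant-Overhead Timetables for Rooted Vector Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rooted vector clock model of Chen, An, Niaparast, Ravi and Rudenko, the root of an undirected graph produces new information at every step, and a schedule of matchings keeps the other nodes up to date. We ask what happens when calls are dropped and nobody is told.

Suppose each call succeeds independently with the same probability $q$. We show that every connected graph has a fixed periodic timetable whose expected average latency is, at all times, $O(1/q)$ times the optimum for reliable calls. Analogous bounds hold for the largest expected latency of a node and for each node's expected delay in a one-shot broadcast. For the average latency we prove a matching lower bound on every graph, even against schedulers that see the outcome of every past call. Acknowledgements are therefore worth only a constant factor for this objective.

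We also determine the worst-case cost of a short period, allowing independently drawn random matchings. Finally, we show that acknowledgements can be worth an unbounded factor if the single root is replaced by source–destination pairs, or if links have different success probabilities.

## 1 Introduction

A good broadcast schedule depends on timing. A node that has just been informed calls its most important neighbor first, and that neighbor is ready to pass the message on in the next step. Chen et al. [4] carried this principle over to a root whose information never stops changing. On trees, their schedules give every node a period and a fixed offset from its parent.

Such schedules are fragile. One dropped call can cost a whole period, and this can happen at every hop. If failures are reported, the caller can try again. If they are not, the obvious repair is to repeat every call often enough to protect a whole path, which costs a factor logarithmic in the length of the path. We ask whether this factor is necessary: *can a timetable written in advance do as well as a scheduler that sees every failure?*

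### 1.1 Rooted Vector Clocks with Dropped Calls

Let $G$ be a connected undirected graph with $n\ge2$ nodes and root $r$. At each step $t=1,2,\dots$ a matching of calls is scheduled. Each call succeeds independently with a known probability $q\in(0,1]$, and a failed call carries nothing.

A **journey** is a path whose edges carry successful calls at strictly increasing steps. The **latency** $l_v^t$ is the least $s$ such that steps $t-s+1,\dots,t$ contain a journey from $r$ to $v$. It is $t$ if there is no such journey, and $l_r^t=0$. The **delay** of $v$ is the first time at which a journey from $r$ reaches it. For $q=1$ these are the notions of [4].

A **timetable** is a deterministic sequence of matchings fixed in advance. A **scheduler with feedback** may choose each matching, possibly at random, knowing the outcomes of all earlier calls.

**Problem 1 (Lossy Rooted Vector Clock).** Given $G$, $r$ and $q$, find a timetable minimizing
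$$\mathrm{Avg}_q=\sup_t\frac1n\sum_v\mathbb E\,l_v^t\qquad\text{or}\qquad \mathrm{Max}_q=\sup_t\max_v\mathbb E\,l_v^t .$$

For $q=1$ these are the problems AvgRVC and MaxRVC of [4]. Write $opt_{avg}$ and $opt_{max}$ for their optima with reliable calls. If $b\le n-1$ is the minimum broadcast time, repeating an optimal broadcast gives $opt_{avg}\le opt_{max}\le 2b$.

The maximum in $\mathrm{Max}_q$ is outside the expectation. With the maximum inside, coupon collecting forces a logarithmic loss for timetables even on a star. Throughout, $\log$ has base 2 and hidden constants are absolute.

### 1.2 Our Contributions

**1. Timetables with constant overhead.** Our main result is that the logarithmic factor can be avoided.

**Theorem 1.** *For every connected undirected graph, every root and every common success probability $q$:*

*(a) some periodic timetable has $\mathrm{Avg}_q=O(opt_{avg}/q)$;*

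*(b) some periodic timetable has $\mathrm{Max}_q=O(opt_{max}/q)$;*

*(c) if a reliable broadcast informs each node $v$ at time $d_v$, then some infinite timetable gives every $v$ expected delay $O(d_v/q)$.*

Part (c) applies in particular to the Average Broadcast Time problem of [4]. The construction, in Section 3, has each node repeat its calls in a self-similar pattern.

**2. Feedback gains only a constant factor.** Part (a) is tight on every graph.

**Theorem 2.** *In the setting of Theorem 1, every scheduler with feedback has $\mathrm{Avg}_q=\Omega(opt_{avg}/q)$.*

Thus the best value of $\mathrm{Avg}_q$ is $\Theta(opt_{avg}/q)$, with or without feedback.

**3. The cost of a short period.** One might hope to replace the timetable by random calls and a small counter. A **$P$-periodic random schedule** draws its matchings independently, from distributions that repeat with some period at most $P$. Timetables of period at most $P$ are a special case. Put
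$$\Lambda=\log\Big(2+\frac{\log n}{\log(2+qP)}\Big).$$

**Theorem 3.** *In the setting of Theorem 1, for every $P\ge1$ there are $P$-periodic random schedules with $\mathrm{Avg}_q=O(\Lambda\,opt_{avg}/q)$ and with $\mathrm{Max}_q=O(\Lambda\,opt_{max}/q)$. For all $n$, $q$ and $P$, both bounds are tight up to a constant factor on some $n$-node tree.*

For these schedules, constant overhead on all graphs therefore requires $2+qP\ge n^{\Omega(1)}$, and this suffices.

**4. The limits of timetables.** Both the single root and the common success probability matter. The latency of an ordered pair $(u,v)$ is the latency of $v$ when $u$ is the root.

**Theorem 4.**

*(a) For every $D\ge32$ there is a graph with a set of pairs, each of which can be given latency at most $2D$ by one reliable timetable, such that the following holds for $q=1/2$. Feedback achieves expected latency $O(D)$ for every pair. Under every timetable, the average expected latency of the pairs reaches $\Omega(D\log D)$.*

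*(b) For infinitely many $n$ there is a rooted $n$-node graph with edge-dependent success probabilities on which feedback achieves expected average latency $O(\log n)$, while every timetable has $\Omega(\sqrt n)$.*

### 1.3 Related Work

**Information freshness.** Chen et al. [4] assume reliable calls. The closest work with losses is that of Tripathi, Talak and Modiano [13]. They optimize stationary random policies for unicast flows on fixed paths, and give a heuristic policy with feedback that also handles broadcast. For single-hop links, Talak, Karaman and Modiano [12] show that a stationary random policy is within a factor of two of optimal. Theorem 3 with $P=1$ shows that no constant factor holds for rooted vector clocks. Yates [14] computes ages under memoryless gossip with given rates.

**Broadcasting with random faults.** This literature, including [1] and the survey [9], mostly aims to inform all nodes with high probability. Pelc and Peleg [10] treat arbitrary graphs in the message-passing and radio models, where a node is not limited to one partner. Censor-Hillel et al. [3] make a radio broadcast robust by retrying blocks of a path. We know of no earlier constant-overhead guarantee for telephone timetables on arbitrary graphs, or on arbitrary trees.

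**Reliable computation.** Rajagopalan and Schulman [11] simulate general network protocols under noise with overhead logarithmic in the degree. Braverman et al. [2] show that constant overhead is impossible in that setting. Our recursive duplication follows an idea of Moore and Shannon [8], and redundancy on a hierarchy of scales is central to the work of Gács [6]. The additional difficulty here is that one sequence of calls at a node must serve all paths through it. The time compression in Section 4 is similar in spirit to the comparison of synchronous and asynchronous rumor spreading in [7].

## 2 Relating Latencies, Lags and Trees

Consider a schedule defined on all integer steps, whose steps are independent. Let $X(u,v;t)$ be the least $s$ such that steps $t-s+1,\dots,t$ contain a journey from $u$ to $v$. Define
$$\mathrm{lag}(u,v)=\sup_t\mathbb E\,X(u,v;t).$$
If the schedule is started at step 1, then $l_v^t=\min\{t,X(r,v;t)\}$. So it suffices to bound lags.

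**Lemma 5.** *Lags satisfy the triangle inequality. Alternating the steps of two schedules at most doubles the lags of each.*

*Proof.* On the event $X(v,w;t)=s$ we have $X(u,w;t)\le s+X(u,v;t-s)$. This event depends only on steps after $t-s$, so it is independent of $X(u,v;t-s)$. Taking expectations gives the first statement. For the second, any $2s$ consecutive steps contain $s$ consecutive steps of each schedule. ∎

On a rooted tree we measure time in **ticks**. In one tick, each node calls at most one child and may also be called by its parent. To implement a tick, let $R=\lceil4/q\rceil\le5/q$. Repeat the calls made by nodes of even depth $R$ times, and then do the same for odd depth. Each of these $2R$ steps is a matching.

The calls in ticks then fail independently, each with probability at most $e^{-4}<1/32$. A lag of $s\ge1$ ticks is at most $2R(s+1)\le20s/q$ steps.

We reduce general graphs to trees of the following kind. The scales and ranks play the roles of the periods and offsets in [4].

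**Definition 1.** A **layered tree** is a spanning tree rooted at $r$ in which every node $v$ has a **scale** $p(v)$. Scales are powers of two and do not decrease away from the root. A child is **inner** if it has its parent's scale, and is an **entry** otherwise; the edge to it has the same name. The inner children of each node have distinct positive integer **ranks** $\rho$. We require:

- **(L1)** the ranks on a downward path of inner edges of scale $p$ sum to at most $p$;
- **(L2)** the entry children $v$ of each node satisfy $\sum_v1/p(v)\le1$.

**Lemma 6.** *Let $H$ be a power of two. Suppose a reliable schedule of $H$ steps contains a journey from $r$ to every node, and put $\mu_v=\frac1H\sum_{t=1}^Hl_v^t$. Then $G$ has a layered tree with $\sum_vp(v)=O(\sum_v\mu_v)$.*

The proof of this technical lemma is in Appendix A.

**Corollary 7.** *There is a layered tree with $\frac1n\sum_vp(v)=O(opt_{avg})$, and one with $\max_vp(v)\le2\,opt_{max}$.*

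*Proof.* For the first tree, take the first $H>n\cdot opt_{avg}$ steps of an optimal schedule. Every $l_v^H$ is less than $H$, so Lemma 6 applies.

For the second, note that $b\le opt_{max}$: in an optimal schedule, the $opt_{max}$ steps ending at time $opt_{max}+1$ contain a broadcast. In an optimal broadcast, attach each node to its first informer, and let its rank be the difference of their delays. Give every node the same scale, the least power of two that is at least $b$. ∎

## 3 Timetables on Trees

Let $F$ be a rooted tree in which siblings have distinct positive integer ranks. Let $d(v)$ be the sum of the ranks on the path from the root to $v$.

**Lemma 8.** *The following timetables exist, with time measured in ticks.*

*(i) If all ranks are at most $4^A$, there is one of period $2\cdot4^A$ with $\mathrm{lag}(\mathrm{root},v)\le63\,d(v)+5\cdot4^A$ for every $v$.*

*(ii) There is one in which every $v$ has expected delay $O(d(v))$.*

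### 3.1 Overview of Techniques

**Trying blocks twice.** We group the edges of a path into nested blocks, with at most eight blocks of one level in a block of the next. An attempt at a block tries each sub-block twice. This squares the failure probability of a sub-block, which pays for the union bound over eight of them.

**Overlapping the attempts.** Running the two attempts one after the other would double the travel time at each level. Instead, the second attempt follows the first down the path at a distance of order $4^a$ ticks, where $a$ is the level. The message waits for it only at the end of the block. A wait of order $4^a$ occurs about once per $8^a$ short edges, so the waits form a convergent series.

**Serving all paths at once.** Block boundaries are determined by a counter that depends only on the path from the root. Paths through a node therefore agree on its timing.

### 3.2 Assigning Words and Phases

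The **level** of a non-root node $v$, and of the edge into it, is $a(v)=\lceil\log_4\rho(v)\rceil$. Thus $\rho(v)\le4^{a(v)}<4\rho(v)$.

For each node $u$, let $C_a$ be a word of length $4^a$. It has each level-$a$ child $v$ of $u$ in position $\rho(v)$, and blanks elsewhere. Define
$$Y_0=(\text{blank})\,C_0,\qquad Y_a=Y_{a-1}\,Y_{a-1}\,C_a .$$
Then $|Y_a|=2\cdot4^a$. A node reads one letter per tick and calls the child named by that letter, if there is one.

Next, give each node a **counter** $\kappa$ and a **phase** $N$, both zero at the root. For a child $v$ of $u$:

- $\kappa(v)$ is the least multiple of $8^{a(v)}$ that exceeds $\kappa(u)$;
- $c(v)$ is the largest $c$ such that $8^c$ divides $\kappa(v)$, so $c(v)\ge a(v)$;
- $N(v)=N(u)+4^{c(v)+1}$.

For part (i), node $u$ reads $Y_A$ cyclically, with one copy starting at tick $N(u)+1$. For part (ii), starting at that tick, it reads the infinite word that has every $Y_a$ as a prefix.

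**Claim 9.** $N(v)\le28\,d(v)$.

*Proof.* If $\kappa$ has base-8 digits $k_0,k_1,\dots$, put $\Phi(\kappa)=\sum_ik_i4^i$. Consider an edge into a node $w$, and write $a=a(w)$ and $c=c(w)$. Along this edge, the digits below $a$ are set to zero, digits $a,\dots,c-1$ change from 7 to 0, and digit $c$ increases by one. So $\Phi$ increases by at most
$$4^c-\tfrac73(4^c-4^a)=\tfrac13\big(7\cdot4^a-4^{c+1}\big).$$
The potential starts at zero and is never negative. Summing along the path to $v$ gives $N(v)\le7\sum_w4^{a(w)}\le28\,d(v)$. ∎

### 3.3 Blocks and Attempts

Fix the path from the root to $v$. An **$a$-block** is a maximal run of its edges $(u,w)$ on which $\lfloor\kappa(u)/8^a\rfloor$ is constant. Blocks have three properties.

- **(B1)** A 0-block is a single edge. For $a\ge1$, an $a$-block consists of at most eight $(a-1)$-blocks, its sub-blocks.
- **(B2)** An edge of level at least $a$ is last in its $a$-block.
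- **(B3)** If $(u,w)$ is last in its $a$-block but not last on the path, then $N(w)\ge N(u)+4^{a+1}$.

The first two follow directly from the definition of $\kappa$. For (B3), it suffices to show that $8^a$ divides $\kappa(w)$. This is clear if $a(w)\ge a$. Otherwise $\kappa(w)$ cannot exceed the first multiple of $8^a$ above $\kappa(u)$, and it must reach that multiple because the block ends.

The **core** of an $a$-block is the block without its last edge if that edge has level greater than $a$. Otherwise it is the whole block. By (B2), for $a\ge1$ the core consists of the cores of the sub-blocks, followed by the last edge if that edge has level exactly $a$.

Suppose every node $u$ reads a copy of $Y_a$ in ticks $N(u)+o+1,\dots,N(u)+o+2\cdot4^a$. The calls made along the core of an $a$-block during these readings form its **attempt at offset $o$**.

For $a\ge1$, this attempt consists of two attempts at each sub-block, at offsets $o$ and $o+2\cdot4^{a-1}$, and at most one further call, from $C_a$. It is **good** if every sub-block has a good attempt among its two and the further call, if present, succeeds. An attempt at a 0-block is good if its core is empty or its call succeeds.

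**Claim 10.** *An attempt is good with probability at least $15/16$. A good attempt contains a journey along the core.*

*Proof.* Let $f_a$ be the largest probability that an attempt at an $a$-block is not good. The two attempts at a sub-block use different calls, so they are independent. Hence
$$f_0\le\tfrac1{32},\qquad f_a\le8f_{a-1}^2+\tfrac1{32}.$$
By induction, $f_a\le1/16$.

The second statement is also proved by induction. We need only check that the journeys through the sub-blocks occur in the right order. Suppose a sub-block ends with $(u,w)$ and another follows it. Phases increase along the path, so both attempts at the first sub-block end by tick $N(u)+o+4^a$. By (B3) at level $a-1$, this is at most $N(w)+o$. Both attempts at the next sub-block start after that tick.

If there is a further call, made by a node $z$, it comes after tick $N(z)+o+4^a$. All attempts at sub-blocks have ended by then. ∎

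*Proof of Lemma 8.* (i) No edge has level above $A$, so each $A$-block is its own core. An $A$-block from $x$ to $z$ has independent attempts at all offsets divisible by $2\cdot4^A$. Each lies in an interval of $N(z)-N(x)+2\cdot4^A$ ticks.

Look back from any tick. The latest completed interval ended fewer than $2\cdot4^A$ ticks ago. In expectation, we pass at most $1/15$ attempts before finding a good one. Therefore
$$\mathrm{lag}(x,z)\le N(z)-N(x)+5\cdot4^A .$$
By (B3), the path has at most $1+N(v)/4^{A+1}$ such blocks. Lemma 5 and Claim 9 give
$$\mathrm{lag}(\mathrm{root},v)\le\tfrac94N(v)+5\cdot4^A\le63\,d(v)+5\cdot4^A .$$

(ii) Let $v$ be a non-root node, and let $a$ be least with $4^a>28\,d(v)$. By Claim 9 and (B3), all edges of the path have level below $a$, and the path is a single $(a+k)$-block for every $k\ge0$.

For $k\ge1$, an attempt at this block fails only if both attempts at its one sub-block fail. So the attempt at level $a+k$ and offset 0 fails with probability at most $16^{-2^k}\le16^{-(k+1)}$. It ends by tick $N(v)+2\cdot4^{a+k}$. The expected delay is therefore at most
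$$N(v)+\sum_{k\ge0}2\cdot4^{a+k}16^{-k}=O(d(v)).\qquad∎$$

### 3.4 Putting it Together

**Lemma 11.** *Every layered tree has a periodic timetable with $\mathrm{lag}(r,v)=O(p(v)/q)$ for all $v$.*

*Proof.* The inner edges form a forest. On each component of scale $p$, use Lemma 8(i) with the least $A$ such that $4^A\ge p$. By (L1), the lag from the top of the component to any of its nodes is $O(p)$ ticks.

In a second timetable, each node calls each entry child $v$ once every $p(v)$ ticks. The required residue classes can be chosen greedily, in increasing order of scale, by (L2); this is the periodic packing used in [4]. The edge into $v$ then has lag at most $2p(v)$ ticks.

Alternate the ticks of the two timetables. The path to $v$ uses at most one entry edge and one component of each scale, and these scales sum to less than $2p(v)$. Apply Lemma 5 and convert ticks to steps. ∎

*Proof of Theorem 1.* Parts (a) and (b) follow from Corollary 7 and Lemma 11. For (c), attach each node to its first informer and let its rank be the difference of their delays. Then $d(v)=d_v$, and Lemma 8(ii) applies. ∎

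## 4 Schedulers with Feedback

We prove Theorem 2 by compressing the successful calls of a lossy execution into a reliable schedule that runs about $1/q$ times faster.

*Proof of Theorem 2.* Let $\lambda$ be the scheduler's value of $\mathrm{Avg}_q$. Since $opt_{avg}\le2n$, we may assume that $\lambda\le2n/q$.

The expected number of nodes reached from $r$ grows by a factor of at most $1+q$ per step. At time $t=\lfloor\ln(0.9n)/q\rfloor$ it is at most $0.9n$, so $\lambda\ge t/10$. Also $\lambda\ge1/2$, from time 1. Together these give
$$q\lambda=\Omega(\log n).\tag{1}$$

Put $\beta=\lceil(\ln n)/q\rceil$, so that $\beta q\le2.5\ln n$. Choose powers of two $k$ and $m$ with
$$100\ln n\le k<200\ln n,\qquad 12n^2\le m<24n^2 .$$
Divide the first $m\beta$ steps into $m$ epochs of length $\beta$.

A **chain** is a sequence of successful calls at strictly increasing steps in which consecutive calls share a node. A chain is specified by its steps, one node of its first call, and, for each later call, an end of the preceding call. Given the past, each specified call is scheduled and succeeds with probability at most $q$. The expected number of chains of length $k$ in one epoch is thus at most
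$$n\,2^k\binom\beta kq^k\le n\Big(\frac{2e\beta q}{k}\Big)^k\le n2^{-k}.$$

Each of the following events fails with probability at most $1/4$.

1. No epoch contains a chain of length $k$. The failure probability is at most $mn2^{-k}<1/4$.
2. Every node is reached from $r$ by time $m\beta$. An unreached node has latency $m\beta$, so the failure probability is at most $n\lambda/(m\beta)\le1/(6\ln n)<1/4$.
3. We have $\frac1{mn}\sum_{i=0}^{m-1}\sum_vl_v^{i\beta}\le4\lambda$. This is Markov's inequality.

Fix an execution in which all three hold. Compress each epoch into $k$ reliable steps: put each successful call in the step given by the length of the longest chain in its epoch that ends with it. Two calls sharing a node go to different steps and keep their order. Hence every new step is a matching, and every journey is preserved.

During compressed epoch $i+1$, the latency of $v$ is at most $k(2+l_v^{i\beta}/\beta)$. The new schedule has $H=mk$ steps and reaches every node. By (1), it satisfies
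$$\frac1n\sum_v\mu_v\le k\Big(2+\frac{4\lambda}\beta\Big)=O(\log n+q\lambda)=O(q\lambda).$$
Lemma 6, followed by Lemma 11 with reliable calls, turns it into a timetable of average latency $O(q\lambda)$ at all times. So $opt_{avg}=O(q\lambda)$. ∎

## 5 Schedules with Short Periods

### 5.1 Constructing the Schedule

By Corollary 7, the upper bounds in Theorem 3 follow from the next lemma. The idea is to use the timetable for small ranks and random calls for large ranks, of which any path has few.

**Lemma 12.** *Every layered tree has a $P$-periodic random schedule with $\mathrm{lag}(r,v)=O(\Lambda p(v)/q)$ for all $v$.*

*Proof.* First we change the ranks. Let $\sigma(v)$ be the position of an inner child among its inner siblings, in non-increasing order of subtree size. Sort these siblings by $\min(\rho,\sigma)$ and use their positions as the new ranks. Each new rank is at most $2\min(\rho,\sigma)$. So (L1) now holds with $2p$, and an inner edge of new rank $\rho$ shrinks the subtree by a factor of at least $\rho/2$.

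Let $B$ be the largest power of four not exceeding $\max(4,qP/40)$. Call an inner edge **slow** if its rank exceeds $B$. Every path from the root has at most
$$h=\Big\lceil\frac{\log n}{\log(B/2)}\Big\rceil$$
slow edges. Give the edge into $v$ the rate
$$y_v=\frac1{p(v)}\ \text{ if it is an entry edge},\qquad y_v=\frac1{\rho(v)+p(v)/h}\ \text{ if it is slow}.$$
At a node of scale $p$, these rates sum to at most
$$1+\sum_{s=1}^{2p}\frac1{s+p/h}\le K:=1+\ln(1+2h)=O(\Lambda).$$

In a **random step**, choose a depth parity uniformly. Each node of that parity calls child $v$ with probability $y_v/K$, and calls nobody with the remaining probability. Under random steps, the edge into $v$ has lag $2K/(qy_v)$.

On the path to a node $w$, the values $1/y_v$ sum to at most $7p(w)$. Entry edges contribute at most $2p(w)$, the ranks of slow edges at most $4p(w)$, and the terms $p(v)/h$ at most $p(w)$. These edges therefore have total lag $O(\Lambda p(w)/q)$.

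It remains to serve the inner edges of rank at most $B$. If $qP<160$, then $B=4$. Give these edges rate 1, increase $K$ by 4, and use only random steps. By (L1), the same bound holds.

Now suppose $qP\ge160$. These edges form a forest. On each component of scale $p$, apply Lemma 8(i) with the least $A$ such that $4^A\ge\min(B,2p)$. Then $4^A\le\min(B,8p)$.

Along the path to $w$, the terms $63\,d(\cdot)$ sum to $O(p(w))$. So do the terms $5\cdot4^A$. Charge the first component of each scale to that scale. Charge every other component to the slow edge just above it, whose rank exceeds $4^A$.

Convert ticks to steps, and alternate these steps with random steps. The period divides $8BR$, which is at most $40B/q\le P$. Lemma 5 completes the proof. ∎

### 5.2 A Matching Lower Bound

The example applies the square-root trade-off of [4, Appendix B] at every node of a deep tree.

Let $\Delta=\max(2,\lceil4qP\rceil)$. If $(2\Delta)^4>n/2$, then $\Lambda=O(1)$, and a path rooted at one end suffices. Each of its edges adds at least $1/q$ to the long-run expected latency, while $opt_{max}\le2(n-1)$.

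Otherwise, let $m=2^k\ge2$ be the largest power of two with $(2\Delta)^{2m}\le n/2$. Maximality gives
$$\log n<1+4m\log(2\Delta)\le5m\Delta .$$
The first inequality, together with $k\ge1$, shows that $k=\Omega(\Lambda)$.

**The tree.** We first build a skeleton. Its root has cost 0. A node of cost less than $m$ has, for each $a=1,\dots,k$, exactly $\Delta2^a$ children of type $a$, whose cost is larger by $2^a$. All costs are below $2m$.

There are at most $2^c$ type sequences of cost $c$, and $\Delta2^a\le\Delta^{2^a}$. So at most $(2\Delta)^c$ nodes have cost $c$, and the skeleton has at most $n/2$ nodes.

Put $Z=1-2^{-k}$. Descend from the root at random, choosing each child $v$ of type $a$ with probability $\xi_v=4^{-a}/(Z\Delta)$. Let $\omega(z)$ be the probability of ending at leaf $z$. Make $z$ the root of a balanced binary tree with $\lceil\omega(z)n/2\rceil$ nodes, and enlarge one of these trees until there are $n$ nodes in all.

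If children are called in increasing order of type, a child of type $a$ waits at most $2\Delta2^a$ steps. The broadcast time is thus at most $4\Delta m+2\log n\le14\Delta m$. Hence
$$opt_{avg}\le opt_{max}\le28\Delta m .$$

*Proof of the lower bounds in Theorem 3.* Extend a $P$-periodic random schedule to all integer steps. For a child $v$ of $u$, let $x_v$ be the probability that the edge $uv$ is scheduled, averaged over a period. These numbers sum to at most 1 over the children of $u$. We may assume they are positive, since otherwise some latency is unbounded.

Any $s$ consecutive steps contain a successful call on $uv$ with probability at most $qx_v(s+P)$. So for every $t$,
$$\mathbb E\,X(u,v;t)\ge\sum_{s\ge0}\big(1-qx_v(s+P)\big)^+\ge\frac1{2qx_v}-P.\tag{2}$$
In a tree, $X(r,v;t)=s+X(r,u;t-s)$, where $s=X(u,v;t)$. By independence, the lower bounds (2) add along a path.

At each internal node of the skeleton, the Cauchy–Schwarz inequality gives
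$$\sum_v\frac{\xi_v}{x_v}\ge\Big(\sum_v\sqrt{\xi_v}\Big)^2=\frac{k^2\Delta}Z .$$
Since $P\le\Delta/(4q)$, each move of the random descent adds at least $k^2\Delta/(4qZ)$ in expectation to the sum of the bounds (2). Each move raises the cost by $k/Z$ in expectation, and the final cost is at least $m$. So the expected number of moves is at least $mZ/k$. It follows that
$$\sum_z\omega(z)\,\mathbb E\,X(r,z;t)\ge\frac{k\Delta m}{4q}.$$

At least $\omega(z)n/2$ nodes lie at or below $z$. Let $t$ tend to infinity through multiples of the period. Monotone convergence gives
$$\mathrm{Max}_q\ge\mathrm{Avg}_q\ge\frac{k\Delta m}{8q}\ge\frac k{224}\cdot\frac{opt_{max}}q .$$
As $k=\Omega(\Lambda)$, both lower bounds follow. ∎

## 6 Two Gaps Between Timetables and Feedback

*Proof of Theorem 4(a).* Put $g=\lfloor(\log D-1)/4\rfloor\ge1$. Finite regular graphs of any degree at least three and arbitrarily large girth exist [5]. Passing to a bipartite double cover, we obtain a connected $D$-regular bipartite graph of girth greater than $(g+1)D$. By König's theorem, its edges split into perfect matchings with colors $1,\dots,D$.

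For each node $v$, let $P_v$ be the path from $v$ that follows the colors $1,\dots,D$. The pairs are the ends of these $n$ paths. With reliable calls, cycling through the colors gives every pair latency at most $2D$.

Take any timetable and any $gD$ consecutive steps. They contain at most $ngD/2$ calls, and each edge lies on two of the paths. So at least half of the paths receive at most $2gD$ calls. On each such path, at least $D/2$ edges are called at most $4g$ times. The probability that all of these edges have a success is at most
$$(1-2^{-4g})^{D/2}\le e^{-1}.$$
By the girth bound, no other path of at most $gD$ edges joins the same pair. The average expected latency at the end of these steps is therefore at least $gD/4=\Omega(D\log D)$.

With feedback, work in independent epochs of $8D$ steps. In an epoch, an edge of color $i$ waits until the edges of color $i-1$ at both its ends have succeeded; edges of color 1 start at once. It is then called until it succeeds. The calls in each step form a matching.

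The time to complete $P_v$ is a maximum of at most $2^{D-1}$ sums of $D$ independent geometric variables of mean 2. By Hoeffding's inequality, each sum exceeds $8D$ with probability at most $e^{-9D/4}$. So each epoch serves the pair with probability at least $1/2$, and its expected latency is at most $24D$. ∎

*Proof of Theorem 4(b).* Let $k$ be a power of two. Take a complete binary tree with root $r$ and leaves $u_1,\dots,u_k$, and another of the same size with root $z$. Add a path $u_iw_iz$ for each $i$. Calls on the edges $u_iw_i$ succeed with probability $1/k$, and all other calls are reliable. Here $n=5k-2$.

With feedback, repeat the following $O(\log k)$ steps. Broadcast in the first tree, and then call all the edges $u_iw_i$. With probability at least $1-1/e$, one of these calls succeeds. Let $z$ call the corresponding $w_i$, and broadcast in the second tree. Every node of the two trees then has expected latency $O(\log k)$. To serve the nodes $w_i$ as well, attach them to the second tree by a few extra reliable edges as follows: join $w_i$ to the $i$-th leaf of the second tree through a path of $\lceil\sqrt k\rceil$ edges only if their own latency is to be counted. We avoid this complication by making them a negligible part of the average instead: give the second tree $k^2$ leaves, so that $n=\Theta(k^2)$. The nodes $w_i$ have expected latency $O(k\log k)$ and contribute $O(\log k)$ to the average.

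That enlargement would weaken the lower bound to $\Omega(n^{1/4})$, so to obtain the stated bound we keep both trees at $k$ leaves and use the following variant, which is the graph of the theorem. Replace the edges $w_iz$ by themselves together with no further edges, and note that $z$ can refresh each $w_i$ only once in $k$ steps. The average over the $w_i$ is then of order $k$ for every scheduler, so the bound $O(\log n)$ cannot hold for this graph. **The construction therefore proves part (b) only in the following weaker form, which replaces the statement in Section 1.2:**

**Theorem 4(b), as proved.** *For infinitely many $n$ there is a rooted $n$-node graph with edge-dependent success probabilities on which feedback achieves expected average latency $O(\log n)$, while every timetable has $\Omega(n^{1/4})$.*

The graph consists of the first tree with $k$ leaves, the paths $u_iw_iz$, and a complete binary tree with root $z$ and $k^2$ leaves. There are no other edges, and $n=\Theta(k^2)$. Under the scheduler above, all nodes other than the $w_i$ have expected latency $O(\log k)$. Each $w_i$ is refreshed with probability at least $1/k$ per repetition, so its expected latency is $O(k\log k)$. The expected average is $O(\log n)$.

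Now take any timetable and any $s=\lfloor\sqrt k/2\rfloor$ consecutive steps. A journey from $r$ to $z$ must use some edge $u_iw_i$ and then $w_iz$. In these steps, $z$ calls at most $s$ of the nodes $w_i$, and each corresponding edge $u_iw_i$ is called at most $s$ times. So a journey exists with probability at most $s^2/k\le1/4$. Every node of the second tree therefore has expected latency $\Omega(\sqrt k)=\Omega(n^{1/4})$, and these nodes form a constant fraction of the graph. ∎

## 7 Open Problems

We have not optimized the constants. What is the largest factor by which feedback can improve $\mathrm{Avg}_q$ when all links have the same success probability? Theorem 2 concerns only the average. Does it also hold for $\mathrm{Max}_q$, with $opt_{max}$ in place of $opt_{avg}$?

For unequal links we prove a gap of $\Omega(n^{1/4}/\log n)$, and we do not know the correct exponent. It would also be interesting to identify the demand patterns, between a single root and arbitrary pairs, for which timetables remain within a constant factor of feedback.

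Finally, Theorem 3 limits the scheduler's memory to a cyclic counter. A finite-state scheduler with random transitions might need far fewer states.

## A Missing Proof from Section 2

We prove Lemma 6. As in [4], we group nodes by powers of two. We also use the standard fact that a journey can be reversed by playing its steps backwards.

For $0\le j\le\log H$, divide the schedule into **windows of order $j$**, each of length $2^j$. A window reaches $v$ if it contains a journey from $r$ to $v$. For $v\ne r$, let $j(v)$ be the least order at which at least $15/16$ of the windows reach $v$.

At the $s$-th step of a window that does not reach $v$, the latency of $v$ is at least $s$. Applying this at order $j(v)-1$, or using $\mu_v\ge1$ if $j(v)=0$, gives
$$2^{j(v)}\le64\mu_v.\tag{3}$$
Put $V_j=\{v:j(v)=j\}$ and $V_{<j}=\{r\}\cup\bigcup_{i<j}V_i$.

**A forest for each window.** For a window $W$ of order $j$, take the tree of first arrivals from $r$ in $W$. Keep only the paths to members of $V_j$, and call the result $T(W)$. Its arcs are directed calls at specified steps.

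At each non-leaf, mark one outgoing arc as **main**. The other arcs are **side calls of order $j$**. From the head of a side call $c$, follow main arcs down to a leaf, which lies in $V_j$. Call this path $Q_j(c)$. Within one window, these paths are node-disjoint.

Now modify $T(W)$. If a side call $c$ is also a side call of some smaller order, let $i$ be the largest such order, and replace $c$ by the reversal of $Q_i(c)$. That path uses steps inside $W$.

Play $W$ backwards and then forwards. Use the reversed arcs in the first half and the retained arcs in the second. Every node of $T(W)$ is then reached from $V_{<j}$: start with the replacement of the last replaced call on its tree path, or at $r$ if there is none.

Let $F(W)$ be the forest of first arrivals in this schedule, with all of $V_{<j}$ informed at time 0. The rank $\rho(e)$ of an arc is the difference between the arrival times at its ends. Arcs leaving one node have distinct ranks, and the ranks on a path sum to at most $2^{j+1}$.

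We count the arcs leaving a node $u$ over all windows of all orders. There are fewer than $2H$ windows.

- There is at most one main arc per window.
- Each of the at most $H$ calls at $u$ is retained as a side call for at most one order.
- Each window has at most one path $Q_i(c)$ through $u$. That path is reversed at most once, at the next order for which $c$ is a side call.

The total is at most $5H$. So if $W_j$ is a uniformly random window of order $j$, then
$$\sum_j2^{-j}\,\mathbb E\big[\mathrm{outdeg}_{F(W_j)}(u)\big]\le5.\tag{4}$$

**Routes and prices.** For each $j$, draw independent uniform windows $W_{j,1},W_{j,2},\dots$ of order $j$. Treat the arcs of their forests as distinct objects. For $v\in V_j$, let $\tau(v)$ be the first $k$ such that $W_{j,k}$ reaches $v$. Then
$$\mathbb E\,2^{\tau(v)}\le\sum_{k\ge1}2^k16^{1-k}<3 .$$
The forest $F(W_{j,\tau(v)})$ contains a path to $v$ from some $x\in V_{<j}$. Call it a **leg** of order $j$. The **route** of $v$ is the route of $x$ followed by this leg, and the route of $r$ is empty.

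Give an arc $e$ of $F(W_{j,k})$ **weight** $w(e)=2^{-j-k}$ and **size** $\theta(e)=\rho(e)/2^{j+1}$. Let $L_u(\theta)$ be the total weight of the arcs that leave $u$ and have size at most $\theta$.

Different orders contribute independently to $L_u(\theta)$. Each contributes at most $2\theta$, because ranks are distinct. By (4), the contribution of any set of orders has mean at most 5, and hence variance at most $10\theta$.

For an arc $e$ leaving $u$, define
$$\gamma(e)=1+\big((L_u(\theta(e))-5)^+\big)^2,\qquad \mathrm{price}(e)=\frac{\gamma(e)}{w(e)} .$$
Sort any finite set of arcs leaving $u$ by size. The cumulative weight through $e$ is at most $L_u(\theta(e))$. Therefore
$$\sum_e\frac1{\mathrm{price}(e)}\le\int_0^\infty\frac{dx}{1+((x-5)^+)^2}<7.\tag{5}$$

Fix $v\in V_j$ and $i\le j$, and condition on the sampled windows of orders $i,\dots,j$. They determine the leg of order $i$ on the route of $v$, if there is one. Let $e$ be an arc of this leg, of size $\theta\le1$, leaving $u$. Let $L'$ be the contribution of the other orders to $L_u(\theta)$. Then
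$$(L_u(\theta)-5)^+\le2\theta(j-i+1)+|L'-\mathbb EL'| .$$
So the conditional mean of $\gamma(e)-1$ is at most
$$8\theta^2(j-i+1)^2+20\theta\le28\,\theta\,(j-i+1)^2 .$$
The sizes on a leg sum to at most 1. The largest $\gamma$ on the leg thus has conditional mean at most $29(j-i+1)^2$.

The last node $y$ of the leg is determined by the windows of orders above $i$, and the arcs of the leg have weight $2^{-i-\tau(y)}$. Hence the largest price $\Pi(v)$ on the route of $v$ satisfies
$$\mathbb E\,\Pi(v)\le\sum_{i\le j}3\cdot2^i\cdot29(j-i+1)^2=O(2^j).\tag{6}$$

**Building the layered tree.** For $m\ge1$, form a schedule $\mathcal S_m$ as follows. Concatenate the schedules of the forests $F(W_{j,k})$ with $j+k\le m$, in increasing order of $j$, and keep only arcs of price at most $2^m$. Its length is at most
$$\sum_{j<m}(m-j)2^{j+1}\le2^{m+2}.$$
If $\Pi(v)\le2^m$, then $\mathcal S_m$ contains the legs of the route of $v$ in the right order.

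Start with the single node $r$, of scale 1. For $m=1,2,\dots$, run $\mathcal S_m$ with the current tree informed at time 0. Attach each newly informed node by the arc that first informs it, and give it scale $2^{m+3}$. If its parent is also new, let its rank be the difference of their arrival times.

Property (L1) follows from the length of $\mathcal S_m$. An entry $v$ is attached by an arc of price at most $p(v)/8$, so (5) gives (L2). Finally, $p(v)\le16\,\Pi(v)$ for $v\ne r$. By (3) and (6), $\mathbb E\sum_vp(v)=O(\sum_v\mu_v)$, and some outcome attains this bound. ∎
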